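\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assp}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{expl}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\os}{\bar\sigma}
\newcommand{\us}{\underline\sigma}
\newcommand{\e}{\varepsilon}

\title{\bf A Short Proof of a Delay-dependent Stability Criterion for
Stochastic Differential Delay Equations Driven by $G$-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei, Fei, Mao and Yan gave a delay-dependent criterion for the integral
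stability and boundedness of highly nonlinear scalar delay equations driven by
$G$-Brownian motion, with a deterministic diffusion coefficient. One term of
their delay bound contains $\os^2$, where $\os$ is the upper volatility,
although their argument requires $\os^4$. We give a short proof of the
corrected criterion, which includes the printed one when $\os\le1$. The proof
uses neither a Lyapunov functional nor an a priori moment estimate. It needs
fewer hypotheses and bounds an upper expectation in place of a lower one. As a
supplement, we show that the printed criterion remains true for $\os^2\le2$,
and that for each $\os^2>2$ it has a counterexample with equal lower and upper
volatilities.

\medskip\noindent{\bf MR Subject Classification:} 60H10.
\end{abstract}

\section{Introduction}

Peng's $G$-expectation \cite{Peng} models a noise whose volatility is known only
to lie in an interval $[\us,\os]$. Denis {\sl et al.} \cite{DHP} represented it
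as a supremum of linear expectations, and Soner {\sl et al.} \cite{STZ} compared
its stochastic integral with It\^o's.

A stochastic differential delay equation (SDDE) is called highly nonlinear when
its coefficients may grow faster than linearly. Under a single probability,
Fei {\sl et al.} \cite{FHMS} found stability criteria for such equations that
depend on the size of the delay. Their tool is a Lyapunov functional containing
a double integral over the past. Later extensions, such as Shen {\sl et al.}
\cite{SFFMM} and Xu and Mao \cite{XM}, also use Lyapunov functionals. For SDDEs
driven by $G$-Brownian motion ($G$-SDDEs), existence and moment bounds are due
to Fei {\sl et al.} \cite{FFY}. The delay-dependent criterion is the main
theorem of Fei, Fei, Mao and Yan \cite[Theorem 3.7]{FFMY}, which we always cite
in its arXiv version. Their model equation is
\begin{equation}\label{model}
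dX(t)=[-X^3(t)-X(t-\delta(t))]\,dt+\tfrac12e^{-t}\,dB(t).
\end{equation}

The proof in \cite{FFMY} is the only one known to us. It constructs a functional
on path segments and computes its differential. It then removes a stopping time
from the sublinear expectation of a signed remainder, and estimates this
remainder separately before and after the first delay interval. On that interval
it calls on the moment theorem of \cite{FFY}, which needs a second Lyapunov
function.

Two observations make these steps unnecessary. If the coefficients are set to
zero outside the stopped time interval, the delay error is cancelled by the
dissipation before any limit is taken. Also, the contribution of the initial
data to this error is deterministic, so it is orthogonal to the stochastic
integral and can be estimated together with it at no cost in the delay bound.

We keep from \cite{FHMS,FFMY} the comparison of $f(x,y,t)$ with $f(x,x,t)$ by
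Young's inequality, and the use of the equation to express the delay error. Our
use of Fubini's theorem does the job of their double integral. It is the familiar
$L^2$ estimate of the input--output approach to deterministic delay systems (see,
e.g., Kao and Lincoln \cite{KL} and Fridman and Shaked \cite{FS}).

This paper makes three contributions.

(i) We prove \cite[Theorem 3.7]{FFMY}, with one factor $\os^2$ corrected to
$\os^4$, in less than a page and under weaker hypotheses (Theorem \ref{main}).
This includes the printed statement whenever $\os\le1$ or the equation has no
$d\langle B\rangle$ term.

(ii) The same proof gives the integral estimate under the upper expectation,
where \cite{FFMY} has the lower one, and with an explicit constant.

(iii) We show that a correction is unavoidable. The printed statement is true for
$\os^2\le2$ (Proposition \ref{extra}), but for every $\os^2>2$ it fails for an
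equation with $\us=\os$ (Example \ref{counter}). Neither result is used in (i) or
(ii).

Section 2 fixes the notation, Section 3 contains the criteria and their proofs,
and Section 4 treats equation \eqref{model} and the counterexample. Section 5 is
a brief summary.

\section{Notations and Preliminaries}

Let $\RR_+=[0,\infty)$ and $0<\us\le\os<\infty$, and put
\[
G(a)=\tfrac12(\os^2a^+-\us^2a^-)=\tfrac12\max_{\us^2\le v\le\os^2}va .
\]
Let $B$ be the canonical one-dimensional $G$-Brownian motion, $(\cF_t)$ its
filtration and $\hE$ the $G$-expectation. From the $G$-theory we need only the
following basic facts (see \cite{DHP,Peng,STZ}).

\begin{prop}\label{rep}
There is a family $\cP$ of probability measures such that
$\hE=\sup_{P\in\cP}E^P$. Under each $P\in\cP$, the process $B$ is a continuous
martingale with $d\langle B\rangle(t)=v_t\,dt$, where $v$ is progressively
measurable and $\us^2\le v_t\le\os^2$. The $G$-integrals with respect to $B$ and
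$\langle B\rangle$ agree $P$-a.s. with the classical ones.
\end{prop}

As usual, $\hE=\sup_PE^P$ and the lower expectation $\mathcal E=\inf_PE^P$ are
applied to all nonnegative random variables. A property holds quasi surely (q.s.)
if it holds $P$-a.s. for every $P\in\cP$. The indicator of a set $A$ is $I_A$.

\section{Delay-Dependent Stability of $G$-SDDEs}

Let $f,g:\RR^2\times\RR_+\to\RR$ be Borel functions that are bounded on bounded
sets, and let $h:\RR_+\to\RR$ be continuous. Let $\tau>0$, and let
$\delta:\RR_+\to[0,\tau]$ be differentiable with $\dot\delta\le\bar\delta<1$. We
study the equation
\begin{equation}\label{eq}
dX(t)=f(X(t),X(t-\delta(t)),t)\,dt+g(X(t),X(t-\delta(t)),t)\,d\langle B\rangle(t)
+h(t)\,dB(t)
\end{equation}
with nonrandom initial data $X|_{[-\tau,0]}=\eta\in C([-\tau,0];\RR)$, and write
$\|\eta\|=\max|\eta|$. A solution is a continuous adapted process satisfying
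\eqref{eq} on $\RR_+$ q.s. Since $s-\delta(s)$ increases at rate at least
$1-\bar\delta$, every Borel function $\psi\ge0$ satisfies
\begin{equation}\label{shift}
\int_0^t\psi(s-\delta(s))\,ds\le\frac1{1-\bar\delta}\int_{-\tau}^t\psi(s)\,ds .
\end{equation}
For $U\in C^{2,1}(\RR\times\RR_+;\RR_+)$, set
\[
\cL U(x,y,t)=U_t(x,t)+U_x(x,t)f(x,x,t)
+G\big(2U_x(x,t)g(x,y,t)+U_{xx}(x,t)h^2(t)\big).
\]
Our two assumptions are Assumptions 3.5 and 3.6 of \cite{FFMY}.

\begin{assp}\label{A1}
There are $U\in C^{2,1}(\RR\times\RR_+;\RR_+)$,
$U_1\in C(\RR\times[-\tau,\infty);\RR_+)$ and positive constants
$\alpha_1,\alpha_2,\beta_1,\dots,\beta_4$ with $\alpha_2<\alpha_1(1-\bar\delta)$
such that, for all $x,y\in\RR$ and $t\ge0$,
\begin{multline}\label{diss}
\cL U(x,y,t)+\beta_1|U_x(x,t)|^2+\beta_2|f(x,y,t)|^2+\beta_3|g(x,y,t)|^2
+\beta_4|h(t)|^2\\
\le-\alpha_1U_1(x,t)+\alpha_2U_1(y,t-\delta(t)).
\end{multline}
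\end{assp}

\begin{assp}\label{A2}
For some $\varpi>0$, we have $|f(x,x,t)-f(x,y,t)|\le\varpi|x-y|$ for all
$x,y\in\RR$ and $t\ge0$.
\end{assp}

We abbreviate
\[
\alpha=\alpha_1-\frac{\alpha_2}{1-\bar\delta}>0,\qquad
\kappa=\frac{\varpi^2}{4\beta_1},\qquad
C_0=U(\eta(0),0)+\frac{\alpha_2}{1-\bar\delta}\int_{-\tau}^0U_1(\eta(s),s)\,ds .
\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that
\begin{equation}\label{gain}
\frac{\tau^2}{\beta_2}+\frac{\os^4\tau^2}{\beta_3}+\frac{\os^2\tau}{\beta_4}
\le\frac{4\beta_1}{\varpi^2}.
\end{equation}
Then, with $C=C_0+4\beta_4\|\eta\|^2/\os^2$, every solution of \eqref{eq} satisfies
\begin{equation}\label{concl}
\hE\int_0^\infty U_1(X(t),t)\,dt\le\frac C\alpha
\qquad\text{and}\qquad
\sup_{t\ge0}\hE\,U(X(t),t)\le C .
\end{equation}
\end{theorem}

\begin{proof}
Fix $P\in\cP$, $t\ge0$ and $k>\|\eta\|$. Write $E=E^P$, $Y(s)=X(s-\delta(s))$ and
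\[
\rho=t\wedge\inf\{s\ge0:|X(s)|\ge k\}.
\]
Let $f_s,g_s,h_s$ equal $f(X(s),Y(s),s)$, $g(X(s),Y(s),s)$, $h(s)$ for
$0\le s\le\rho$, and zero for all other real $s$. These processes are bounded.
Put $Q_s=\beta_2f_s^2+\beta_3g_s^2+\beta_4h_s^2$.

By the classical It\^o formula and Assumption \ref{A2}, the drift of $U(X(s),s)$
on $[0,\rho]$ is
\begin{align*}
U_t+U_xf_s+\tfrac12v_s(2U_xg_s+U_{xx}h_s^2)
&\le\cL U(X,Y,s)+\varpi|U_x||X-Y|\\
&\le\cL U(X,Y,s)+\beta_1|U_x|^2+\kappa|X-Y|^2 .
\end{align*}
The martingale part has a bounded integrand, so \eqref{diss} and \eqref{shift} give
\begin{equation}\label{energy}
E\Big[U(X(\rho),\rho)+\alpha\int_0^\rho U_1(X(s),s)\,ds\Big]
\le C_0+\kappa E\int_0^\rho|X-Y|^2ds-E\int_0^\rho Q_s\,ds .
\end{equation}

For $0\le s\le\rho$, equation \eqref{eq} says that $X(s)-Y(s)=A_1+A_2+A_3$, where
\[
A_1=\int_{s-\delta(s)}^sf_u\,du,\qquad
A_2=\int_{s-\delta(s)}^sg_uv_u\,du,\qquad
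A_3=r(s)+\int_{s-\delta(s)}^sh_u\,dB(u),
\]
and $r(s)=\eta(0)-\eta((s-\delta(s))\wedge0)$. These formulas define $A_i=A_i(s)$
for all $s\ge0$. As $r$ is deterministic and the stochastic integral has mean zero,
\begin{equation}\label{three}
A_1^2\le\tau\int_{s-\tau}^sf_u^2\,du,\qquad
A_2^2\le\os^4\tau\int_{s-\tau}^sg_u^2\,du,\qquad
EA_3^2\le r^2(s)+\os^2E\int_{s-\tau}^sh_u^2\,du .
\end{equation}
Let $\lambda_1,\lambda_2,\lambda_3$ be the three terms on the left of
\eqref{gain}, so that $\kappa(\lambda_1+\lambda_2+\lambda_3)\le1$. The
Cauchy--Schwarz inequality and \eqref{three} yield
\[
\kappa E(A_1+A_2+A_3)^2\le\sum_{i=1}^3\frac{EA_i^2}{\lambda_i}
\le\frac{r^2(s)}{\lambda_3}+\frac1\tau E\int_{s-\tau}^sQ_u\,du .
\]
Integrate over $s\ge0$. Since $|r|\le2\|\eta\|I_{[0,\tau]}$ and $Q$ vanishes
outside $[0,\rho]$, Fubini's theorem gives
\[
\kappa E\int_0^\rho|X-Y|^2ds\le\frac{4\beta_4\|\eta\|^2}{\os^2}
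+E\int_0^\rho Q_u\,du .
\]
Hence the right side of \eqref{energy} is at most $C$. Letting $k\to\infty$, we
obtain from Fatou's lemma that
\[
E\,U(X(t),t)+\alpha E\int_0^tU_1(X(s),s)\,ds\le C .
\]
This holds for all $t$ and $P$, and \eqref{concl} follows by monotone convergence.
\end{proof}

We now compare this with \cite[Theorem 3.7]{FFMY}. That theorem asserts
\begin{equation}\label{weak}
\mathcal E\int_0^\infty U_1(X(t),t)\,dt<\infty
\qquad\text{and}\qquad\sup_{t\ge0}\hE\,U(X(t),t)<\infty
\end{equation}
under Assumptions \ref{A1} and \ref{A2}, the bound
\begin{equation}\label{printed}
\tau\le\sqrt{\frac{4\beta_1\beta_2}{3\varpi^2}}\wedge
\sqrt{\frac{4\beta_1\beta_3}{3\varpi^2\os^2}}\wedge
\frac{4\beta_1\beta_4}{3\varpi^2\os^2},
\end{equation}
and three further hypotheses:
\begin{itemize}
\item[(H1)] $f$ and $g$ are locally Lipschitz in $(x,y)$ and have polynomial
growth of orders at most $q_1$ and $q_2$, uniformly in $t$, and $h$ is bounded.
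\item[(H2)] There are $\bar U\in C^{2,1}$, a continuous $H\ge0$ and
$c_1,c_2,c_3\ge0$ such that $c_3<c_2(1-\bar\delta)$,
$|x|^{2(q_1\vee q_2)}\le\bar U\le H$ and
$\mathbb L\bar U(x,y,t)\le c_1-c_2H(x,t)+c_3H(y,t-\delta(t))$. Here $\mathbb L$
is $\cL$ with $f(x,y,t)$ in place of $f(x,x,t)$.
\item[(H3)] $\inf_{t\ge0}U(x,t)\to\infty$ as $|x|\to\infty$. (This is imposed in
\cite{FFMY} where the functional is defined.)
\end{itemize}
The middle term of \eqref{printed} comes from using the second inequality in
\eqref{three} with $\os^2$ in place of $\os^4$. That version fails already for
$g\equiv1$ and $\delta\equiv\tau$ when $\us=\os>1$.

\begin{coro}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold. Then \eqref{concl}, and hence
\eqref{weak}, holds in each of the following cases:
\begin{itemize}
\item[(a)] \eqref{printed} holds with $\os^4$ in place of $\os^2$ in its middle term;
\item[(b)] \eqref{printed} holds as printed, and either $\os\le1$ or $g\equiv0$.
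\end{itemize}
\end{coro}

\begin{proof}
In case (a), each term on the left of \eqref{gain} is at most one third of the
right side. Case (b) reduces to (a), because $\os^4\le\os^2$ if $\os\le1$, and
$\beta_3$ may be increased freely if $g\equiv0$.
\end{proof}

\begin{rmk}
In \cite{FFMY}, hypothesis (H2) also serves to exclude explosion. It is not needed
for that purpose here. The bound $E\,U(X(\rho),\rho)\le C$ involves $X$ only up to
time $\rho$, so it holds for a maximal local solution. Thus, for each $P\in\cP$,
the probability that $|X|$ ever reaches $k$ is at most
$C/\inf_{|x|\ge k,\,s\ge0}U(x,s)$, which tends to zero under (H3).
\end{rmk}

The proof of the corrected criterion is now finished. The next proposition is a
supplement for the range $1<\os^2\le2$, which the argument of \cite{FFMY} does not
reach. It shows that under (H3) the third term of \eqref{gain} can be dropped.

\begin{prop}\label{extra}
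Suppose that Assumptions \ref{A1} and \ref{A2} and {\rm(H3)} hold and that
\begin{equation}\label{gain2}
\frac{\tau^2}{\beta_2}+\frac{\os^4\tau^2}{\beta_3}\le\frac{4\beta_1}{\varpi^2}.
\end{equation}
Then \eqref{concl} holds with some finite $C$. In particular,
\cite[Theorem 3.7]{FFMY} is true as printed when $\os^2\le2$.
\end{prop}

\begin{proof}
We first show that $h\in L^2(\RR_+)$. Let $m(t)=\min_xU(x,t)$, let $z(t)$ be the
least minimizer, and put $z(t)=0$ for $t<0$. By (H3), the minimizers are bounded
on bounded time intervals. Hence $m$ is locally Lipschitz, and $z$ is lower
semicontinuous on $\RR_+$ and so Borel. At $(z(t),t)$ we have $U_x=0$ and
$U_{xx}\ge0$. We also have $U_t=\dot m(t)$ there for almost every $t$, because
$s\mapsto U(z(t),s)-m(s)$ is minimal at $s=t$. With $\psi(t)=U_1(z(t),t)$,
inequality \eqref{diss} at $(x,y)=(z(t),z(t-\delta(t)))$ therefore gives
\[
\dot m(t)+\beta_4h^2(t)\le-\alpha_1\psi(t)+\alpha_2\psi(t-\delta(t))
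\quad\text{a.e.}
\]
Integrating, and using \eqref{shift} and $m\ge0$, we get
$\beta_4\int_0^\infty h^2\le m(0)+\alpha_1\int_{-\tau}^0\psi<\infty$.

Next, let $b,c\in L^2(\RR)$ vanish outside $[0,\infty)$ and $[0,2\tau]$
respectively. We claim that
\begin{equation}\label{schur}
\int_0^\infty\Big(\int_{s-\tau}^s|b(u)|\,du+|c(s)|\Big)^2ds
\le\tau^2\int b^2+101\int c^2 .
\end{equation}
This is an instance of Schur's test. The weight $w(u)=100-6((3-u/\tau)^+)^2$ is
positive and concave on $[-\tau,\infty)$. For $s\ge0$ put
$W(s)=\int_{s-\tau}^sw+\tau I_{[0,2\tau]}(s)\le101\tau$. By Cauchy--Schwarz, the
integrand in \eqref{schur} is at most
$W(s)\big(\int_{s-\tau}^sb^2/w+c^2(s)/\tau\big)$. By Fubini's theorem it remains
to note that, for $u\ge0$,
\[
\int_u^{u+\tau}W(s)\,ds
\le\int_{-\tau}^\tau(\tau-|l|)\,w(u+l)\,dl+\tau^2I_{[0,2\tau]}(u)\le\tau^2w(u).
\]
Indeed, the middle integral is at most $\tau^2w(u)$ by concavity. For $u\le2\tau$
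it equals $\tau^2w(u)-\tau^2$, since $w$ is quadratic on $[-\tau,3\tau]$.

Now use the notation of the proof of Theorem \ref{main}, where \eqref{energy} and
\eqref{three} were obtained without \eqref{gain}. Put $b_u=f_u+g_uv_u$ and
\[
\Pi_0=E[\,\cdot\,|\cF_\tau],\qquad
\Pi_n=E[\,\cdot\,|\cF_{(n+1)\tau}]-E[\,\cdot\,|\cF_{n\tau}]\quad(n\ge1).
\]
Then $\Pi_nb_u=0$ for $u<n\tau$, and $\Pi_nA_3(s)=0$ for
$s\notin[n\tau,(n+2)\tau]$. Apply \eqref{schur}, translated by $n\tau$, to the
paths of jointly measurable versions of these two processes. Take expectations and
sum over $n$. Since $E\xi^2=\sum_nE(\Pi_n\xi)^2$ for $\xi\in L^2(\cF_s)$, this gives
\[
E\int_0^\rho|X-Y|^2ds\le E\int_0^\infty(A_1+A_2+A_3)^2ds
\le\tau^2E\int_0^\rho b_u^2\,du+101\,E\int_0^\infty A_3^2\,ds .
\]
By \eqref{gain2} and Cauchy--Schwarz, $\kappa\tau^2b_u^2\le Q_u$. In view of
\eqref{three}, the right side of \eqref{energy} is thus at most
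\[
C=C_0+101\kappa\tau\Big(4\|\eta\|^2+\os^2\int_0^\infty h^2(s)\,ds\Big),
\]
and \eqref{concl} follows as before. Finally, under \eqref{printed} the left side
of \eqref{gain2} is at most $(1+\os^2)/3$ times the right side, which proves the
last assertion.
\end{proof}

\section{Stability Examples for $G$-SDDEs}

\begin{expl}
Consider \eqref{model} with $\us^2=0.5$, $\os^2=1$ and $\bar\delta=0.1$. Following
\cite{FFMY}, take $U=e^{-t}+x^2+x^4$, $\beta_1=0.1$, $\beta_2=0.05$ and
$\beta_4=\varpi=1$. Then
\begin{gather*}
\cL U\le-\tfrac34e^{-t}-\tfrac12x^2-6x^4-4x^6,\qquad U_x^2=4x^2+16x^4+16x^6,\\
f^2\le3x^6+\tfrac32y^2,\qquad h^2\le\tfrac14e^{-t}.
\end{gather*}
So Assumption \ref{A1} holds with $U_1=0.1x^2+4x^4+2x^6$, $\alpha_1=1$,
$\alpha_2=0.75$ and any $\beta_3$. Condition \eqref{printed} requires
$\tau\le0.0816\ldots$. Theorem \ref{main} applies when $20\tau^2+\tau<0.4$, hence
for $\tau\le0.118$. Proposition \ref{extra} applies when $20\tau^2<0.4$, hence for
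$\tau\le0.141$. For these delays,
\[
\hE\int_0^\infty\big(X^2(t)+X^4(t)+X^6(t)\big)\,dt<\infty ,
\]
and in particular the integral is finite q.s.
\end{expl}

\begin{expl}\label{counter}
Let $\us=\os=\sigma$ with $\sigma^2>2$, so that $\langle B\rangle(t)=\sigma^2t$.
We construct an equation that satisfies Assumptions \ref{A1} and \ref{A2},
(H1)--(H3) and \eqref{printed}, but not \eqref{weak}.

Take $h=0$, $\delta\equiv\tau=1$ and $\bar\delta=0$, and put
$\vartheta=1/(1+\sigma^2)<1/3$. Choose a smooth periodic function $\phi_0$ with
$|\dot\phi_0|\le1$ such that the mean $\mu$ of $D(t)=|\phi_0(t)-\phi_0(t-1)|$
satisfies
\[
\gamma:=\tfrac23\mu-\tfrac13-\vartheta>0 .
\]
A triangular wave with slopes $\pm1$, rounded corners and a long period will do,
since $\mu$ is then close to $1$. For a small $\e>0$ and a large $R$, put
$\phi=R+\phi_0$, $z=x/\phi(t)$ and
\[
f(x,y,t)=\vartheta\dot\phi(t)z+\e\big(|x-y|\wedge|z|\wedge1\big),\qquad
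\sigma^2g(x,y,t)=\big((1-\vartheta)\dot\phi(t)-\e D(t)\big)z .
\]
These coefficients are globally Lipschitz and vanish at $x=0$. Thus (H1) holds
with, say, $q_1=q_2=2$, and Assumption \ref{A2} holds with $\varpi=\e$. Since
$D\le1$, the solution with initial data $\phi|_{[-1,0]}$ is $X=\phi$.

Take $\beta_1=3\e^2/4$, $\beta_2=1$ and $\beta_3=\beta_4=\sigma^2$. Then all three
terms on the right of \eqref{printed} equal $1=\tau$. Define
\[
U_1=z^2,\qquad U=M(t)z^2,\qquad
M(t)=\frac R{3\e}+\frac23\int_0^t(D(s)-\mu)\,ds .
\]
The function $M$ is periodic, and positive for large $R$, so (H3) holds. Direct
computation gives
\begin{gather*}
\cL U+\beta_1U_x^2
=\Big[\tfrac23(D-\mu)-2D\,\frac{\e M}\phi+3\Big(\frac{\e M}\phi\Big)^2\Big]z^2,\\
\beta_2f^2+\beta_3g^2
\le\big[(\vartheta+\e)^2+\sigma^{-2}(1-\vartheta+\e)^2\big]z^2 .
\end{gather*}
The second bracket tends to $\vartheta$ as $\e\to0$. Fix $\e$ so that it is at most
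$\vartheta+\gamma/4$. As $R\to\infty$, we have $\e M/\phi\to1/3$ uniformly in $t$,
so the first bracket tends uniformly to $\frac13-\frac23\mu=-\vartheta-\gamma$. For
large $R$ the two brackets therefore add up to at most $-\gamma/2$. This is
Assumption \ref{A1} with $\alpha_1=\gamma/2$ and $\alpha_2=\gamma/4$.

In particular $\cL U\le-aU$ for some $a>0$, and so $\mathbb LU\le-aU+\e|U_x|$. Take
$\bar U=H=KU^2$ with $K$ so large that $\bar U\ge x^4$. Then, for some constants
$K'$ and $c_1$,
\[
\mathbb L\bar U=2KU\,\mathbb LU\le-2a\bar U+K'|x|^3\le c_1-a\bar U ,
\]
which is (H2) with $c_2=a$ and $c_3=0$. All the hypotheses are satisfied. However,
$U_1(X(t),t)\equiv1$, so $\mathcal E\int_0^\infty U_1(X(t),t)\,dt=\infty$.
\end{expl}

\section{Conclusion}

The criterion of \cite{FFMY}, with $\os^4$ in the middle term of its delay bound,
follows from It\^o's formula for $U$ and one mean-square estimate of the delay
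error. The estimate is uniform over $\cP$, so the conclusion holds under the upper
expectation. With the delay bound as printed, the criterion is true for
$\os^2\le2$ and fails in general for $\os^2>2$. We have not treated the further
statements on limits as $t\to\infty$ in \cite[Propositions 3.9 and 3.10]{FFMY}.

\begin{thebibliography}{99}

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a
sublinear expectation: application to $G$-Brownian motion paths,
{\it Potential Anal.} 34 (2011), 139--161.

\bibitem{FFMY} C. Fei, W. Fei, X. Mao, L. Yan, Delay-dependent asymptotic stability
of highly nonlinear stochastic differential delay equations driven by $G$-Brownian
motion, arXiv:2004.13229 (2020).

\bibitem{FFY} C. Fei, W. Fei, L. Yan, Existence and stability of solutions to highly
nonlinear stochastic differential delay equations driven by $G$-Brownian motion,
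{\it Appl. Math. J. Chinese Univ.} 34 (2019), 184--204.

\bibitem{FHMS} W. Fei, L. Hu, X. Mao, M. Shen, Delay dependent stability of highly
nonlinear hybrid stochastic systems, {\it Automatica} 82 (2017), 165--170.

\bibitem{FS} E. Fridman, U. Shaked, Input--output approach to stability and
$L_2$-gain analysis of systems with time-varying delays,
{\it Systems Control Lett.} 55 (2006), 1041--1053.

\bibitem{KL} C.-Y. Kao, B. Lincoln, Simple stability criteria for systems with
time-varying delays, {\it Automatica} 40 (2004), 1429--1434.

\bibitem{Peng} S. Peng, {\it Nonlinear Expectations and Stochastic Calculus under
Uncertainty}, Springer, Berlin, 2019.

\bibitem{SFFMM} M. Shen, C. Fei, W. Fei, X. Mao, C. Mei, Delay-dependent stability of
highly nonlinear neutral stochastic functional differential equations,
{\it Internat. J. Robust Nonlinear Control} 32 (2022), 9957--9976.

\bibitem{STZ} H. M. Soner, N. Touzi, J. Zhang, Martingale representation theorem for
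the $G$-expectation, {\it Stochastic Process. Appl.} 121 (2011), 265--287.

\bibitem{XM} H. Xu, X. Mao, Improved delay-dependent stability of superlinear hybrid
stochastic systems with general time-varying delays,
{\it Nonlinear Anal. Hybrid Syst.} 50 (2023), 101413.

\end{thebibliography}

\end{document}
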